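# A Tight Time Bound for Work-Efficient Parallel Predicate Detection on Long Computations

Claude

*Autonomous unpublished manuscript*

**Abstract.** R. Garg showed that a conjunctive predicate on $n$ processes with at most $m$ states each can be detected in $(mn)^{1/2+o(1)}$ parallel time with $\tilde O(mn^2)$ work. We determine how far this time can be reduced on long computations, where $n\le\log^c m$ for a constant $c$. In this range, the optimal CRCW PRAM time with $\tilde O(mn^2)$ work is $\Theta(\log n)$. The lower bound is unconditional, and it holds for randomized algorithms with unlimited word size and local computation. The matching algorithm is deterministic. For all $m$ and $n$, it takes $O(\log n)$ time, independent of $m$, and $\tilde O(mn^5)$ work. For every $m\ge n$, this time is within a factor $O(\log\log n)$ of the best possible with polynomial work and logarithmic word size.

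## 1 Introduction

A single run of a distributed program describes many global states, one for each way of pausing the processes without violating causality. A debugger would like to know whether any of them is faulty. When the fault is a conjunction of conditions local to the processes, this is *conjunctive predicate detection*. Garg and Waldecker [9] solved it sequentially in $O(mn^2)$ time, for $n$ processes with at most $m$ states each. The *ParallelCut* algorithm of Garg and Garg [7] takes $O(\log mn)$ parallel time, but its work is cubic in $m$. Two algorithms with much less work, *OptDetect* and *JLSDetect*, followed.

**Theorem (R. Garg [6]).** On the common CRCW PRAM, conjunctive predicates can be detected deterministically with $O(mn)$ time and $O(mn^2)$ work, and with high probability with $(mn)^{1/2+o(1)}$ time and $\tilde O(mn^2)$ work.

As [6] stresses, the case of interest is $m\gg n$. We ask how fast an algorithm with this amount of work can be in that case.

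*ParallelCut* and *JLSDetect* solve a reachability problem on $mn$ vertices, the latter with the algorithm of [11]. Garg and Streit [8] have since given another proof of membership in NC. Parallel reachability has also improved, both for non-sparse graphs [2] and in polylogarithmic depth [13]. All the resulting time bounds grow with $m$. We are not aware of an earlier lower bound on the CRCW time of conjunctive predicate detection. Table 1 summarizes our results.

| Result | Work | Time | Range |
|---|---|---|---|
| *ParallelCut* [7] | $O(m^3n^3\log mn)$ | $O(\log mn)$ | all $m,n$ |
| *OptDetect* [6] | $O(mn^2)$ | $O(mn)$ | all $m,n$ |
| *JLSDetect* [6] | $\tilde O(mn^2)$ | $(mn)^{1/2+o(1)}$ | all $m,n$ |
| **This paper:** lower bound | $\tilde O(mn^2)$ | $\Omega(\log n)$ | $n\le\log^c m$ |
| **This paper:** lower bound | $m^{O(1)}$ | $\Omega(\log n/\log\log n)$ | $n\le m$, $O(\log m)$-bit words |
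| **This paper:** *AnchorDetect* | $\tilde O(mn^2)$ | $O(\log n)$ | $n\le\log^c m$ |
| **This paper:** *AnchorDetect* | $\tilde O(mn^5)$ | $O(\log n)$ | all $m,n$ |

*Table 1. Parallel bounds for conjunctive predicate detection. Here $c$ is any constant.*

Our first result is a trade-off between time and processors. The hard computations encode AND-OR formulas with narrow AND gates. Such skewed formulas, and the random projections that simplify them, come from the work of Chen, Oliveira, Servedio and Tan on small-distance connectivity [4]. Their theorem, combined with our encoding, gives the $\Omega(\log n/\log\log n)$ bound in the table.

To obtain the tight bound, we use AND gates of fan-in two and OR gates whose fan-ins grow doubly exponentially, and we analyze the PRAM directly. The analysis uses a random adversary in the style of MacKenzie [15]. The number of processors per remaining variable is squared at each stage, as in other PRAM lower bounds such as Chaudhuri's [3].

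Our second result is the matching algorithm, *AnchorDetect*. Repeated squaring makes progress in the length of a path, which may grow with $m$. *AnchorDetect* instead makes progress in the number of processes involved in the path. It uses the compact matrix representation of [6]. It also uses the fact that reachability in tournaments needs only constant parallel time, which is due to Nickelsen and Tantau [16]. Their theorem on graphs of bounded independence number gives constant time and polynomial work for each fixed $n$. Our contribution is the logarithmic dependence on $n$, with work nearly linear in $m$.

We prove the following statements.

**Theorem 1.** Let $n\ge2$, $m\ge4$ and $\lambda\ge1$ be integers. Suppose a randomized priority CRCW PRAM with at most $\lambda m$ processors decides conjunctive predicate detection on $n$ processes with at most $m$ states each, with error probability at most $1/3$. Then its number of steps is at least
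$$\frac12\log\min\left\{n,\ \frac{\log m}{\log(\lambda\log m)}\right\}-2 .$$

**Theorem 2.** For $m\ge n$, a randomized priority CRCW PRAM with $m^{O(1)}$ processors and $O(\log m)$-bit words needs $\Omega(\log n/\log\log n)$ steps for the same task.

**Theorem 3.** For all $m,n\ge2$, *AnchorDetect* finds the least satisfying consistent cut, or reports that there is none, in $O(\log n)$ time with $O(mn^2(n^3+\log m)\log n)$ work on a deterministic common CRCW PRAM.

**Corollary 4.** Fix $c\ge1$. For $2\le n\le\log^c m$, the optimal CRCW PRAM time for conjunctive predicate detection with $\tilde O(mn^2)$ work is $\Theta(\log n)$, with or without randomization.

To obtain the corollary, note that in this range the work in Theorem 3 is $O(mn^2\log^{3c+1}m)$. Conversely, $\tilde O(mn^2)$ work allows $\lambda=\log^{O(1)}m$, so the minimum in Theorem 1 is $\Omega(n^{1/(2c)})$.

## 2 Our Model

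We use the state-based model of [6]. Processes $P_1,\dots,P_n$ exchange asynchronous messages, and $\to$ is the happened-before order on their local states. The predicate is $l_1\wedge\dots\wedge l_n$, with $l_i$ local to $P_i$.

The input lists the states of $P_i$ in which $l_i$ holds. We call them $(i,1),\dots,(i,m_i)$, where $1\le m_i\le m$. Each has a vector clock. For $j\ne i$, the entry $vc(i,a)[j]$ is the largest $b$ with $(j,b)\to(i,a)$, or $0$ if there is none. Also $vc(i,a)[i]=a$. Thus clock entries are indices into the lists, as they are in *JLSDetect*.

A *consistent cut* is a vector $G$ such that the listed states $(i,G[i])$ are pairwise incomparable. Equivalently,
$$vc(i,G[i])[j]<G[j]\qquad\text{for all } i\ne j .$$
Our lower bounds concern deciding whether such a cut exists. Our algorithm finds the least one.

A PRAM step has two *phases*. In the read phase, each processor reads a cell and updates its state. In the write phase, each processor may write to a cell. In the common model, simultaneous writers to a cell must agree. In the stronger priority model, the lowest-numbered writer succeeds. The input is stored at fixed addresses, no cell holds parts of two vector clocks, and the answer must be written to a designated cell.

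Time and work are worst-case bounds. Each step is allotted an initial segment of the processors, and the work is the sum of these allotments. An algorithm with work $W$ therefore uses at most $W$ processors.

Theorem 1 places no restriction on word size, memory size, local computation or uniformity. Theorem 3 uses $O(\log mn)$-bit words with the usual arithmetic and bit operations. Logarithms are to base two, and $\tilde O$ hides factors polylogarithmic in $mn$.

## 3 Conjunctive Predicates, Formulas and Reachability

This section gives the two reductions on which the paper rests. The first is used for the lower bounds.

Call a formula *regular* if it is a variable, or an AND or OR of copies of one regular formula on disjoint sets of variables. Let $\mathrm{and}(F)$ and $\mathrm{or}(F)$ be the products of the AND fan-ins and of the OR fan-ins along a root-to-leaf path of $F$.

**Lemma 5.** Let $F$ be regular. For each assignment $z$ there is a computation with $2\,\mathrm{and}(F)$ processes and $\mathrm{or}(F)$ listed states per process that has a consistent cut exactly when $F(z)=1$. Each vector clock depends on at most one bit of $z$.

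*Proof.* We construct the order on the listed states recursively.

- For a variable, take two processes with one state each. The states are incomparable if the variable is $1$. Otherwise the first precedes the second.
- For an AND, place the orders of the children on disjoint sets of processes, with no relations between them. A consistent cut consists of one for each child.
- For an OR, place the orders of the children one after another on the same processes. Every state of an earlier child precedes every state of a later child. A consistent cut must lie within a single child.

The sizes and the equivalence follow by induction. A variable affects only the relation between its own two states, so it affects only the clock of the second state.

To realize this order by messages, use one message for every related pair of states on different processes. For each of its listed states in turn, a process receives the messages for that state, makes its local predicate true, makes it false again, and sends the messages for that state. These actions can be scheduled along any linear extension. By transitivity, they induce exactly the required order on the listed states. ∎

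We can increase the number of processes without changing the answer, by adding processes that have one listed state and exchange no messages.

The second reduction is the state rejection graph of [7], with indices shifted by one. Its vertices are the pairs $(i,a)$ with $1\le a\le m_i+1$. The vertex $(i,a)$ stands for the assertion $G[i]\ge a$. Its outgoing edges lead to

- every $(i,b)$ with $b\le a$, and
- every $(j,b)$ with $j\ne i$ and $b\le 1+vc(i,\min(a,m_i))[j]$.

Let $R_0$ be this edge relation.

**Lemma 6.** Let $x_j$ be the largest $b$ such that $(j,b)$ is reachable from one of $(1,1),\dots,(n,1)$. If some $x_j=m_j+1$, there is no consistent cut. Otherwise $x$ is the least consistent cut.

*Proof.* If $G$ is a consistent cut, no edge leaves the set $\{(i,a):a\le G[i]\}$, so $x\le G$. Conversely, no edge leaves the reachable set. Hence, if $x_j\le m_j$ for all $j$, then $vc(i,x_i)[j]<x_j$ for all $i\ne j$. ∎

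## 4 Skewed Computations: A Time Lower Bound for Predicate Detection

We first prove Theorem 1. The idea is to hide a random bit at the root of a formula and then reveal the input distribution from the leaves upward, one level for each PRAM phase. We maintain that every processor and every cell depends on at most one undetermined bit. When one would come to depend on two or more, we reveal those bits. This is needed so rarely that the root is unlikely to be reached.

Let $M$ be the minimum in Theorem 1. Suppose that an algorithm uses $t$ steps, where $1\le t<\frac12\log M-2$. Put
$$d=2t+1,\qquad r=2^{3d+10}\lambda .$$
We have $4^t<M/16$ and $M\le\log m$. Hence $r=2^{13}(4^t)^3\lambda\le 2M^3\lambda\le(\lambda\log m)^4$, and
$$2^{d+1}\le n,\qquad r^{2^{d-1}}\le(\lambda\log m)^{M/4}\le m. \tag{1}$$
Define
$$r_\ell=r^{2^{\ell-1}}\quad(1\le\ell<d),\qquad r_d=\left\lfloor\frac{m}{4^d\,r_1\cdots r_{d-1}}\right\rfloor,\qquad q_\ell=\frac1{r_\ell}.$$
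By (1), $r_1\cdots r_{d-1}\le m/r$. It follows that
$$r_1\cdots r_{\ell-1}=\frac{r_\ell}{r}\quad(\ell<d),\qquad r_d\ge2^{10},\qquad \frac m2\le4^d\,r_1\cdots r_d\le m. \tag{2}$$

**The formula.** Take a tree whose leaves are at level $0$ and whose root is at level $d$. A node at level $\ell\ge1$ has $4r_\ell$ disjoint pairs of children. We call these *pairs of level $\ell$*, so the two nodes of such a pair are at level $\ell-1$.

The leaves are variables. The *value* of any other node is the OR, over its pairs, of the AND of the two values in the pair. This defines a regular formula $F$. By (1), (2) and Lemma 5, the algorithm evaluates $F$, starting from a memory in which each cell depends on at most one leaf.

**The distribution.** Give each pair an independent random *type*. A pair of level $\ell$ is *open* with probability $q_\ell$, and it has each of the types $01$ and $10$ with probability $(1-q_\ell)/2$.

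Next assign *labels* from the top down. The label of the root is an independent uniform bit $y$. Both nodes of an open pair copy the label of their parent. The nodes of any other pair receive the two bits of its type. The input $z$ consists of the labels of the leaves.

**Lemma 7.** $\Pr[F(z)\ne y]\le1/40$.

*Proof.* If a node has label $0$, each of its pairs contains a node with label $0$. By induction its value is $0$.

Call a node *supported* if it is a leaf, or if it has an open pair whose two nodes are supported. By induction, a supported node with label $1$ has value $1$. Let $\phi_\ell$ be the probability that a node at level $\ell$ is not supported. Then $\phi_0=0$, and $\phi_{\ell-1}\le1/20$ implies
$$\phi_\ell=\bigl(1-q_\ell(1-\phi_{\ell-1})^2\bigr)^{4r_\ell}\le e^{-4(0.95)^2}<1/20 .$$
The event $F(z)\ne y$ requires both $y=1$ and an unsupported root, and these are independent. ∎

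We can therefore fix the random choices of the algorithm so that it outputs $y$ with probability at least $2/3-1/40>0.64$. From now on the algorithm is deterministic.

**The adversary.** The adversary reveals types adaptively and never looks at $y$. Conditioned on what it has revealed, $y$ and the remaining types are independent and have their original distributions. It uses the following operation.

> *Expose(v).* If $v$ is the root, stop and declare failure. Otherwise, if the pair containing $v$ is unrevealed, reveal it, and if this newly revealed pair is open, expose the parent of $v$.

There are $d-1=2t$ stages. Stage $\ell$ reveals all remaining pairs of level $\ell$, and then exposes some nodes at level $\ell$. Until stage $\ell$, pairs of level $\ell$ are thus revealed only by exposures. By induction on the order in which calls return, an exposure that does not fail leaves the labels of both nodes of its pair determined.

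Unless it has failed, the adversary maintains the following invariant at the end of stage $\ell$.

> Over all choices of $y$ and of types that agree with the revealed types, each processor state and each cell content after $\ell$ phases is a function of the label of at most one node at level $\ell$.

The node and the function may depend on the revealed types. The invariant holds for $\ell=0$.

**Lemma 8.** In stage $\ell$, the adversary can maintain the invariant by choosing, in expectation, at most $24\lambda m\,q_\ell^2$ nodes to expose.

*Proof.* Write $q=q_\ell\le1/4$. At the start of the stage, replace all determined labels by constants. Each processor and each cell then depends on at most one node at level $\ell-1$, and the pair containing that node is unrevealed. Once level $\ell$ is revealed, each such label is either a constant or the label of the parent. So the invariant holds for everything that phase $\ell$ leaves unchanged.

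*A read phase.* The state of a processor depends on one label, so it reads one of at most two cells. Each of those cells depends on one label. Its new state therefore depends on at most three nodes, which are known before level $\ell$ is revealed.

Let $X$ be the number of open pairs among the pairs containing these nodes. If $X\le1$, the invariant holds for this processor. If $X\ge2$, expose the parents of the open pairs, which makes its state constant. The expected number of nodes chosen is at most $\mathbb E\bigl[2\binom X2\bigr]\le6q^2$ per processor.

*A write phase.* At most $2\lambda m$ cells can be written. Fix one of them. For each processor, in order of priority, list the tests under which it writes to this cell. Each test has the form "node $v$ has label $b$", or is always true if the processor's state is constant. At the end of the list, append the tests that determine the old content of the cell. The first true test determines the new content.

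Scan this list, looking at the type of each pair when it is first met. Stop at the end of the list or at the first test that is certainly true. This means an always-true test, or a true test on a pair that is not open. Let $X$ be the number of distinct open pairs met. The new content depends only on the labels of their parents. If $X\ge2$, expose these parents.

Each newly met pair is open with probability $q$, and it stops the scan at once with probability $(1-q)/2$. Therefore
$$\Pr[X\ge j]\le\left(\frac{q}{q+(1-q)/2}\right)^j\le(2q)^j .$$
The expected number of nodes chosen for this cell is at most
$$2\Pr[X\ge2]+\sum_{j\ge3}\Pr[X\ge j]\le8q^2+\frac{8q^3}{1-2q}\le12q^2 .$$
Summing over the cells proves the lemma. ∎

After stage $d-1$, the output depends on at most one node at level $d-1$. The adversary exposes that node. If it has not failed by the end, the output is determined by the revealed types, and so it equals $y$ with conditional probability exactly $1/2$.

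It remains to bound the probability of failure. A call of *Expose* at level $\ell-1$ causes a call at level $\ell$ only if a newly revealed pair is open. This has probability at most $q_\ell$, conditioned on the past. By Lemma 8 and (2), the expected number of calls at the root is at most
$$q_d+24\lambda m\sum_{\ell=1}^{d-1}q_\ell^2\,q_{\ell+1}\cdots q_d
\;=\;q_d+\frac{24\lambda m\,(d-1)}{r\cdot r_1\cdots r_d}
\;\le\;2^{-10}+\frac{48\lambda d\,4^d}{r}\;<\;\frac1{20}.$$
Thus the algorithm outputs $y$ with probability at most $1/2+1/20<0.64$. This contradiction proves Theorem 1. ∎

**Polynomially many processors.** For Theorem 2 we use the following result of [4, Definition 3 and Theorem 2]. Let $w$ be a sufficiently large hundredth power, let $d\ge1$, and let $2\le u\le w^{0.33}$. Consider the regular formula with $d+1$ layers of OR gates alternating with $d$ layers of AND gates. The AND gates have fan-in $u$. The bottom OR gates have fan-in $w^{0.33}$, and the other OR gates have fan-in $w$. Every unbounded fan-in circuit of depth $d$ for this formula has size $w^{\Omega(u)}$.

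Let $n$ be large and $m\ge n$. Choose
$$d=\left\lfloor\frac{\log n}{20\log\log n}\right\rfloor,\qquad u=d^2,\qquad w=\left\lfloor m^{1/(100(d+1))}\right\rfloor^{100}.$$
Then $w\ge m^{0.9/(d+1)}\ge\log^9n$, so $u\le w^{0.33}$ and the size bound is $m^{\Omega(d)}$. Also $2u^d\le n$ and $w^{d+1}\le m$. By Lemma 5, a detection algorithm evaluates the formula from an input whose bits are constants and literals.

A PRAM with $m^{O(1)}$ processors, $O(\log m)$-bit words and $t\le\log n$ steps can be simulated by a circuit of size $m^{O(1)}$ and depth $O(t)$ [17]. Here each word operation can be implemented by its truth table. Randomness can be removed with a polynomial increase in size and a constant increase in depth [1]. For large $n$, the depth of this circuit must exceed $d$. Hence $t=\Omega(d)$, which proves Theorem 2. ∎

## 5 *AnchorDetect*: An $O(\log n)$-Time Deterministic Algorithm for Predicate Detection

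*AnchorDetect* computes the transitive closure of $R_0$ in $O(\log n)$ rounds, each taking constant time.

Roughly, suppose we have already found all walks that involve fewer than $k$ processes. A walk that involves fewer than $4k/3$ processes then splits into known pieces, any two of which share a process. Sharing a process makes two pieces comparable, so they behave like the vertices of a tournament. We cross this tournament in constant time, however many pieces it has. To keep the work small, we split it into groups attached to *anchors* on one process.

**Tables.** Write $u\succeq v$ if the vertices $u$ and $v$ are on the same process and $u$ is at least as high as $v$. A *table* is a reflexive relation $R$ on the vertices with two properties:

- if $uRv$, then $v$ is reachable from $u$ in the rejection graph;
- if $u'\succeq u$, $uRv$ and $v\succeq v'$, then $u'Rv'$.

The relation $R_0$ is a table. We store a table like the state-max incidence matrix of [6]: $R[u,j]$ is the largest $b$ with $uR(j,b)$, or $0$ if there is none. The composition $RS$ of two tables is a table containing both, and
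$$(RS)[u,j]=\max_{i:\,R[u,i]>0}S[(i,R[u,i]),j]. \tag{3}$$

Let $K_R(v)$ be the set of processes that contain a vertex $z$ with $vRz$ and $zRv$. It always includes the process of $v$. We have
$$K_R(u)\cap K_R(v)\ne\emptyset\quad\Longrightarrow\quad uR^2v\ \text{ or }\ vR^2u. \tag{4}$$
Indeed, let $z$ and $z'$ be witnesses for $u$ and $v$ on a common process. If $z\succeq z'$, then $uRz'Rv$. The other case is symmetric.

A table $R\supseteq R_0$ is *$k$-complete* if $p_0Rp_L$ holds for every walk $p_0,\dots,p_L$ in the rejection graph such that
$$|K_R(p_0)\cup\dots\cup K_R(p_L)|<k .$$
The table $R_0$ is vacuously $1$-complete. A table that is $k$-complete for some $k>n$ is the transitive closure.

For a set $X$ of processes, $\mathrm{est}(X)$ denotes an estimate with $|X|\le\mathrm{est}(X)\le1.1|X|$. We use estimates because they can be computed in constant time. Figure 1 gives the algorithm.

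> **function** AnchorDetect()
>
> Set $R:=R_0$ and $k:=1$. While $k\le n$, perform Steps 1–5.
>
> **Step 1: Find the heavy vertices.** Set $A:=R^9$. A vertex $v$ is *heavy* if $\mathrm{est}(K_A(v))\ge k$.
>
> **Step 2: Form the groups.** For every process $P_i$ and vertex $v$, let $\mathrm{anchor}_i(v)$ be the highest heavy vertex $s$ on $P_i$ with $vA^2s$, if there is one. For every $s$ on $P_i$ with $\mathrm{anchor}_i(s)=s$, set
> $$Y(s):=\{v:\ \mathrm{anchor}_i(v)=s,\ \ \mathrm{est}(K_A(s)\setminus K_A(v))\le0.4k\}.$$
>
> **Step 3: Search each group.** For every such $s$, let $Z(s)$ be the set of vertices reachable from $s$ by $A^4$-edges inside $Y(s)$. Set
> $$B:=A^4\cup\{(u,v):\ u\succeq s\text{ and }z\succeq v\text{ for some }s\text{ and some }z\in Z(s)\},\qquad C:=B^2 .$$
>
> **Step 4: Climb each process.** For $u=(i,a)$, let $u^*$ be the lowest vertex $(i,b)\succeq u$ with $C[(i,b),i]=b$. Set $D:=\{(u,v):u^*\succeq v\}$.
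>
> **Step 5: Update.** Set $R:=CDC$ and $k:=\lceil4k/3\rceil$.
>
> After the loop, set $x_j:=\max_iR[(i,1),j]$ for every $j$. If some $x_j=m_j+1$, report that there is no cut. Otherwise return $x$.

*Figure 1. The AnchorDetect algorithm.*

Note that $s\in Y(s)$ whenever $Y(s)$ is defined. The relations $A$, $B$ and $C$ are tables by construction.

The relation $D$ is also a table. The vertex $u^*$ exists because the top vertex of the process qualifies, and it is monotone in $u$. Every vertex $v$ with $u\preceq v\prec u^*$ is $C$-related to the next higher vertex, so $u^*$ is reachable from $u$.

**Correctness.** We first show that a walk on few processes can be followed by moving between heavy vertices.

**Lemma 9.** Let $R$ be $k$-complete and let $A=R^9$. Let $p_0,\dots,p_L$ be a walk in the rejection graph with $\bigl|\bigcup_aK_R(p_a)\bigr|<4k/3$. Then either $p_0Ap_L$, or the walk contains vertices $w_1,\dots,w_h$, with $h\ge1$, such that
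$$p_0\,A\,w_1\,A\,w_2\cdots w_h\,A\,p_L\qquad\text{and}\qquad|K_A(w_j)|\ge k\ \text{ for all }j .$$

*Proof.* Put $t_0=0$. Let $t_{j+1}$ be the least index $t$ with $t_j<t\le L$ for which $K_R(p_{t_j})\cup\dots\cup K_R(p_t)$ has at least $k$ elements. Stop when there is no such index, and let $t_g$ be the last index defined. Write $b_j=p_{t_j}$. For $0\le j<g$, *block $j$* is the part of the walk from $b_j$ to $b_{j+1}$, including both ends.

By $k$-completeness, or by reflexivity if $t_g=L$, we have $b_gRp_L$. So we may assume $g\ge1$.

Within a block, each vertex is $R^2$-related to every later vertex. For a block with one edge, this follows from $R_0\subseteq R$. For a longer block, $k$-completeness applies to every subwalk that omits the last vertex, and the last edge costs one more application of $R$.

The sets $K_R$ of each block together cover at least $k$ processes, out of fewer than $4k/3$. So any two blocks $i$ and $j$ contain vertices whose sets intersect. By (4),
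$$b_iR^6b_{j+1}\qquad\text{or}\qquad b_jR^6b_{i+1}. \tag{5}$$
For $0\le i<g$, let $\rho(i)$ be the least $j$ with $i+2\le j<g$ and $b_jR^6b_{i+1}$. If there is none, put $\rho(i)=g$. In either case $\rho(i)\ge i+1$. We claim that
$$b_iR^6b_j\qquad\text{whenever }i\le j\le\rho(i). \tag{6}$$
For $j\le i+2$, simply follow the blocks. For $j\ge i+3$, apply (5) to blocks $i$ and $j-1$. The definition of $\rho(i)$ excludes the second alternative.

Call $i\in\{1,\dots,g-1\}$ *good* if $\rho(i-1)<\rho(i)$. Let $i$ be good and put $j=\rho(i-1)$. Then $j<g$, so $j\ge i+1$ and $b_jR^6b_i$. By (6), $b_iR^6b_{j-1}$. Every vertex $p$ of block $j-1$ therefore satisfies $b_iR^8p$ and $pR^8b_i$. This gives $K_R(p)\subseteq K_A(b_i)$, and hence $|K_A(b_i)|\ge k$.

Finally, list $0$, the good indices and $g$ in increasing order. If $i<i'$ are consecutive in this list, then
$$\rho(i)\ge\rho(i+1)\ge\dots\ge\rho(i'-1)\ge i',$$
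so $b_iR^6b_{i'}$ by (6). Take the $w_j$ to be the vertices $b_i$ with $i$ good, and absorb $b_gRp_L$ into the last link. If no index is good, this gives $p_0Ap_L$. ∎

**Lemma 10.** If $R$ is $k$-complete at the start of a round, then $R'=CDC$ is $\lceil4k/3\rceil$-complete.

*Proof.* We have $R_0\subseteq R\subseteq A\subseteq R'$. Consider a walk $p_0,\dots,p_L$ for which $U=\bigcup_aK_{R'}(p_a)$ has fewer than $\lceil4k/3\rceil$ elements. Then $|U|<4k/3$, so Lemma 9 applies. We are done if $p_0Ap_L$. Otherwise take the vertices $w_1,\dots,w_h$ that it provides. They are heavy, and $K_A(w_j)\subseteq U$ for all $j$.

Let $P_i$ be the process of $w_1$, and let $s$ be the highest heavy vertex with $s\preceq w_1^*$. Then $s\succeq w_1$ and $w_1Ds$. We record two facts about $s$.

(a) *No heavy vertex $s'\succ s$ satisfies $sCs'$.* Otherwise $w_1^*Cs'$, because $w_1^*\succeq s$. The definition of $w_1^*$ then gives $s'\preceq w_1^*$, contrary to the choice of $s$. In particular $\mathrm{anchor}_i(s)=s$, so $Y(s)$ and $Z(s)$ are defined.

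(b) *$K_A(s)\subseteq U$.* Suppose $sAz$ and $zAs$. Then $w_1DsAz$. Also $zAw_1$, because $s\succeq w_1$. Thus $K_A(s)\subseteq K_{R'}(w_1)\subseteq U$.

By (b), for every $j$,
$$|K_A(s)\setminus K_A(w_j)|\le|U|-k<k/3 .$$
So every $w_j$ passes the size test in the definition of $Y(s)$. Since $|K_A(s)|\ge k/1.1$, the sets $K_A(s)$ and $K_A(w_j)$ also intersect.

Let $j$ be the largest index such that $sA^2w_j$ or $w_j\in Z(s)$. The index $1$ qualifies because $s\succeq w_1$. In either case $sBw_j$. Suppose $j<h$, and put $w=w_{j+1}$.

By the choice of $j$, the relation $sA^2w$ fails. So (4) gives $wA^2s$. Hence $s'=\mathrm{anchor}_i(w)$ exists and $s'\succeq s$. Now $s\,B\,w_j\,A\,w\,A^2\,s'$, and $A^3\subseteq B$, so $sCs'$. By (a), $s'=s$. Therefore $w\in Y(s)$.

If $w_j\in Z(s)$, then $w_jAw$ gives $w\in Z(s)$. If $sA^2w_j$, then $sA^3w$ gives the same conclusion. Both contradict the choice of $j$.

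Thus $j=h$, and $p_0\,A\,w_1\,D\,s\,B\,w_h\,A\,p_L$. Since $A\subseteq C$ and $BA\subseteq C$, we conclude that $p_0R'p_L$. ∎

After $O(\log n)$ rounds we have $k>n$, so $R$ is the transitive closure. The output is correct by Lemma 6.

**Time and work.** The search in Step 3 needs one more observation. For $v\in Y(s)$, let $N^e(v)$ be the set of vertices reachable from $v$ by at most $e$ edges of $A^4$ inside $Y(s)$. Call $v$ *stable* if $N^3(v)=N^2(v)$.

**Lemma 11.** $Y(s)$ contains a stable vertex, and $Z(s)$ is the intersection of the sets $N^2(v)$ over all stable $v\in Y(s)$.

*Proof.* If $v$ is stable, no edge inside $Y(s)$ leaves $N^2(v)$. This set contains $s$, because $vA^2s$. Hence it contains $Z(s)$.

For any $u,v\in Y(s)$, the sets $K_A(u)$ and $K_A(v)$ each miss at most $0.4k$ elements of $K_A(s)$. Since $|K_A(s)|\ge k/1.1>0.8k$, they intersect. By (4), $u$ and $v$ are joined by an edge in at least one direction.

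In any nonempty finite digraph with this property, some vertex reaches every vertex in at most two steps (Landau [14]). Choose such a vertex $v$ for the subgraph on $Z(s)$. No edge inside $Y(s)$ leaves $Z(s)$, so $N^2(v)=N^3(v)=Z(s)$. ∎

We use three constant-time primitives of the common CRCW PRAM.

1. The maximum or minimum of $n$ numbers takes $O(n^2)$ work, by comparing all pairs.
2. Given the $n$-bit indicator vector of $X$, computing $\mathrm{est}(X)$ takes $O(n^2)$ work. Indeed, for each fixed $\varepsilon>0$, Goldberg and Zwick compute upper estimates of all prefix sums, within a factor $1+1/\log n$, in constant time with $O(n^{1+\varepsilon})$ work [10, Theorem 4.2]; see also [12, Proposition 2.6]. For bounded $n$ we count exactly.
3. In an array of length $O(m)$, every position can find the nearest marked position on each side, with $O(m\log m)$ total work. The first and last marks of an array can be found in constant time with linear work [5]. Do this for every dyadic interval. Then do it again for the $O(\log m)$ dyadic intervals that make up each prefix and each suffix.

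The table $R_0$ is read directly from the clocks. By (3), a composition takes $O(mn^4)$ work. Process $P_j$ belongs to $K_A(v)$ exactly when $A[v,j]>0$ and $(j,A[v,j])\,A\,v$. The vertex $\mathrm{anchor}_i(v)$ is the nearest heavy vertex at or below position $A[v,i]$. The vertex $u^*$ is also found by a nearest-mark query. So Steps 1, 2, 4 and 5 take constant time and $O(mn^4+mn\log m)$ work.

For Step 3, fix $P_i$ and consider the groups $Y(s)$ with $s$ on $P_i$. They are disjoint. Mark their members. The function $\mathrm{anchor}_i$ is nondecreasing along each process $P_j$. Hence the members of one group form a consecutive run among the marked vertices of $P_j$, and the runs appear in the order of their anchors.

Using primitive 3, the two ends of each run identify themselves and record their positions under the index $(s,j)$. After this, the highest member of $Y(s)$ on $P_j$ at or below a given position can be looked up with $O(1)$ operations.

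For $e\ge1$, the set $N^e(v)$ meets each process in an initial segment of the run of $Y(s)$. We represent it by its highest vertex on each process. We obtain $N^1(v)$ from $A^4$ with $n$ lookups. A higher member of a run has all the out-neighbors of a lower one. So $N^{e+1}(v)$ is the union of the sets $N^1(u)$ over the at most $n$ vertices $u$ that represent $N^e(v)$. This union is a coordinatewise maximum. We can therefore compute $N^2(v)$ and $N^3(v)$, and test stability, with $O(n^3)$ work per vertex.

For the same reason, the intersection in Lemma 11 needs only the lowest stable vertex of each run. Primitive 3 finds these vertices, and a coordinatewise minimum gives $Z(s)$.

To compute $B[u,j]$ for $u$ on $P_i$, find the highest $s\preceq u$ for which $Z(s)$ meets $P_j$, if there is one. The runs are ordered by their anchors, so this $s$ contributes the highest vertex on $P_j$. Take the larger of its contribution and $A^4[u,j]$. This needs one call of primitive 3 for each $j$.

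Over all $n$ choices of $P_i$, Step 3 takes constant time and $O(mn^5+mn^2\log m)$ work. Processors are assigned to fixed tuples of indices throughout, so no load balancing is needed. The $O(\log n)$ rounds take $O(\log n)$ time and $O(mn^2(n^3+\log m)\log n)$ work. This proves Theorem 3. ∎

## 6 Conclusions and Future Work

When $n$ is polylogarithmic in $m$, the $(mn)^{1/2+o(1)}$ time of *JLSDetect* can be reduced to $O(\log n)$ with $\tilde O(mn^2)$ work, and no further. Randomization does not help. For all $m\ge n$, the optimal time with polynomial work and logarithmic word size lies between $\Omega(\log n/\log\log n)$ and $O(\log n)$.

Two gaps are left by our results. First, we do not know whether the $\Omega(\log n)$ bound holds for every polynomial number of processors. Second, the work of *AnchorDetect* exceeds $mn^2$ by a factor of $(n^3+\log m)\log n$. In particular, our theorems do not answer the question in [6] of whether polylogarithmic time and $O(mn^2)$ work can be achieved together for all $m$ and $n$.

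## References

1. M. Ajtai and M. Ben-Or. A theorem on probabilistic constant depth computations. *STOC*, 1984.
2. V. Ashvinkumar, A. Bernstein, M. Probst Gutenberg and T. Saranurak. Parallel reachability and shortest paths on non-sparse digraphs: near-linear work and sub-square-root depth. arXiv:2605.03892, 2026.
3. S. Chaudhuri. Sensitive functions and approximate problems. *Information and Computation* 126, 1996.
4. X. Chen, I. C. Oliveira, R. A. Servedio and L.-Y. Tan. Near-optimal small-depth lower bounds for small distance connectivity. *STOC*, 2016. Numbering as in arXiv:1509.07476.
5. F. E. Fich, P. Ragde and A. Wigderson. Relations between concurrent-write models of parallel computation. *SIAM Journal on Computing* 17, 1988.
6. R. Garg. Fast and work-optimal parallel algorithms for predicate detection. arXiv:2008.12516, 2020.
7. V. K. Garg and R. Garg. Parallel algorithms for predicate detection. *ICDCN*, 2019.
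8. V. K. Garg and R. P. Streit. Parallel algorithms for equilevel predicates. *ICDCN*, 2024.
9. V. K. Garg and B. Waldecker. Detection of weak unstable predicates in distributed programs. *IEEE Transactions on Parallel and Distributed Systems* 5, 1994.
10. T. Goldberg and U. Zwick. Optimal deterministic approximate parallel prefix sums and their applications. *ISTCS*, 1995.
11. A. Jambulapati, Y. P. Liu and A. Sidford. Parallel reachability in almost linear work and square root depth. *FOCS*, 2019.
12. J. Keppeler, T. Schwentick and C. Spinrath. Work-efficient query evaluation in constant time with PRAMs. arXiv:2301.08178.
13. S. Kogan and M. Parter. $\tilde O(1)$-depth parallel reachability faster than transitive closure. arXiv:2608.13231, 2026.
14. H. G. Landau. On dominance relations and the structure of animal societies III. *Bulletin of Mathematical Biophysics* 15, 1953.
15. P. D. MacKenzie. Load balancing requires $\Omega(\log^*n)$ expected time. *SODA*, 1992.
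16. A. Nickelsen and T. Tantau. The complexity of finding paths in graphs with bounded independence number. *SIAM Journal on Computing* 34, 2005.
17. L. Stockmeyer and U. Vishkin. Simulation of parallel random access machines by circuits. *SIAM Journal on Computing* 13, 1984.
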